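# Sample Complexity of Log-Growth Control in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear system $X_{t+1}=A_tX_t+B_tU_t$ in $\mathbb R^d$ whose i.i.d. coefficients have an unknown law. We ask how many samples are needed to bring its almost-sure growth rate within $\eta$ of the best rate $\lambda^*$ attainable by any causal controller that knows the law. Guarantees were available for scalar systems near a nondegenerate optimum. In higher dimension, every static linear gain can fail on a stabilizable system, and the underlying decision process need not mix. Under one anti-concentration hypothesis, we prove that the optimal risk-sensitive rate of order $\theta$ exceeds $\lambda^*$ by at most a constant times a power of $\theta$, uniformly over all systems of a given dimension. It follows that a globally $\eta$-optimal nonlinear feedback can be learned from a number of samples polynomial in $1/\eta$, with exponent $\tilde O(d^2)$. The bound needs no controllability, irreducibility, smoothness, norm bound or initial stabilizer. Against linear controllers of arbitrary order, the cost is also polynomial in $d$. Against a $q$-parameter family of static gains it is $\tilde O((q+d^2)/\eta^2)$, and the power of $\eta$ is optimal.

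## 1. Introduction

### 1.1. The problem and the core difficulty

Let $G_t=[A_t\;B_t]$, $t\ge0$, be i.i.d. copies of a random $d\times(d+m)$ matrix $G=[A\;B]$, and let
$$X_{t+1}=A_tX_t+B_tU_t,\qquad X_0=x\in\mathbb R^d. \tag{1.1}$$
A *policy* chooses $U_t\in\mathbb R^m$ as a function of $x$, of $G_0,\dots,G_{t-1}$ and of an independent random seed. Write $\mathcal F_t$ for this information. The optimal log-growth rate is
$$\lambda^*:=\inf\Big\{\gamma:\ \text{for every }x,\text{ some policy has }\limsup_{t\to\infty}\tfrac1t\log\|X_t\|\le\gamma\text{ a.s.}\Big\}.$$
The system is almost surely exponentially stabilizable exactly when $\lambda^*<0$. For $d=m=1$ and $A=1$, the number $-\lambda^*$ is the Shannon control capacity of Ranade and Sahai [2].

**What the learner observes.** The learner receives i.i.d. samples of $G$. As in [1], these come from state transitions when a known plant is driven through unknown actuation channels. Suppose $X_{t+1}=\bar AX_t+\bar B\operatorname{diag}(\xi_t)U_t$, with $\bar A,\bar B$ known and $\bar B$ of full column rank. Any transition whose input has nonzero entries determines $\xi_t$, so one trajectory supplies one sample per step.

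**Where the difficulty lies.** In dimension one a static gain is optimal, and its cost is a one-step expectation. Both facts fail for $d\ge2$. The problem becomes an average-cost decision process for the direction of $X_t$, and its solution can be nonlinear (Proposition 2.4).

This process need not mix. For two decoupled noisy coordinates with equal exponents, the expected $n$-step costs from $(1,1)$ and from $(1,0)$ differ by order $\sqrt n$. An optimal policy might therefore depend on events too rare for any prescribed sample size to reveal. The main task is to exclude this, uniformly over systems.

### 1.2. State of the art and its limits

Pan, Shen, Zhang, Chen and Guan [1] study policy gradient for the scalar problem. For an unknown $C^s$ density they obtain the rate $\tilde O(\eta^{-(2s+1)/(2s)})$ relative to a nondegenerate local minimum. They leave vector systems open. They also identify log-growth as the boundary $\theta=0$ of the risk-sensitive family, which is our starting point.

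The strong converse of [2] is scalar. The vector capacity results of [3] and the learning results of [4, 5] concern second moments, where quadratic value functions are available. General results on small risk [6] and on average-cost learning [7] require ergodicity or a finite diameter.

Without control, Lyapunov exponents are continuous for compactly supported laws on invertible matrices, in a suitable topology [8]. Pointwise moduli are known in dimension two [9]. When the top exponent is simple, pointwise moduli and deviation bounds are known in every dimension [10, 11]. These results do not optimize over causal policies. We know of no earlier finite-sample guarantee relative to $\lambda^*$ for $d\ge2$.

The closest technique is that of Morris [12], who compares extremal $\theta$-homogeneous norms with Euclidean norms for uncontrolled products. Lemmas 3.1(a) and 3.3 adapt that construction.

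### 1.3. Contributions

Let $\kappa$ be the anti-concentration constant of Assumption 2.1. It is at most $6$ for every Gaussian or log-concave law.

*(i) A strong converse in every dimension.* A contraction that some policy attains with small probability can be attained by another with high probability, at a loss sublinear in the horizon (Theorem 3.5). The loss is uniform over all systems with given $d$ and $\kappa$. This gives a uniform rate for the limit $\theta\downarrow0$ (Corollary 3.6).

*(ii) Learning the optimal rate.* An $\eta$-optimal feedback, and $\lambda^*$ itself, can be learned from polynomially many samples in each dimension (Theorem 5.1). This is the main result.

*(iii) The minimax rate for static gains.* A globally $\eta$-optimal static gain costs $\tilde\Theta(\eta^{-2})$ samples.

**Table 1.** Samples needed to come within $\eta$ of each benchmark, at fixed confidence.

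| Benchmark | Samples | Reference |
|---|---|---|
| All causal policies | $m^6(2\kappa d/\eta)^{\tilde O(d^2)}$ | Theorem 5.1(a) |
| Time-varying linear controllers of any order | $\tilde O(\kappa^{12}d^4(d+m)^5\eta^{-10})$ | Theorem 5.1(b) |
| Static gains with $q$ parameters | $\tilde O(\kappa^2(q+d^2)\eta^{-2})$ | Theorem 5.2 |
| Static gains, lower bound | $\Omega(\eta^{-2})$ | Proposition 5.3 |

### 1.4. Paper organization and notation

Section 2 states the hypothesis and shows that static gains do not suffice. Section 3 proves the strong converse. Section 4 constructs the learner, and section 5 derives the bounds of Table 1. Appendix A proves two auxiliary lemmas.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $C$ for universal constants. The symbol $\tilde O$ hides logarithms of the displayed parameters. Throughout, $m\ge1$, $\eta,\delta\in(0,1)$, and
$$r:=\lceil\log d\rceil+1,\qquad b:=32r,\qquad \nu:=\frac1{2000\,d^2\log b}.$$
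For $\theta\ne0$, put $\mathcal E_\theta Y:=\theta^{-1}\log\mathbb Ee^{\theta Y}$. This is nondecreasing in $\theta$. Minimizers and near-minimizers are selected universally measurably [13, Ch. 7].

## 2. Problem formulation and the failure of static gains

### 2.1. The anti-concentration hypothesis

**Assumption 2.1 (anti-concentration).** There is a known $\kappa\ge1$ such that, for every affine functional $\ell$, either $\ell(G)=0$ a.s. or
$$\mathbb E|\ell(G)|^{1/\kappa}\cdot\mathbb E|\ell(G)|^{-1/\kappa}\le2. \tag{2.1}$$

This is our only standing assumption. It implies $\mathbb E\|G\|^{1/\kappa}<\infty$. It allows deterministic entries and is preserved by affine maps of $G$. Some hypothesis of this kind is necessary: a scalar channel with a nonzero atom has $\lambda^*=-\infty$, however small the mass of the atom [2].

**Lemma 2.2 (sufficient condition).** Suppose that every nonconstant marginal $\ell(G)$ has a finite standard deviation $\sigma$ and a density bounded by $\Theta/\sigma$. Then (2.1) holds with $\kappa=2\log_2(2+4\sqrt\Theta)$.

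The lemma covers three standard cases.

- For log-concave laws, including degenerate Gaussians, one can take $\Theta=1$ [14, Lemma 5.5].
- Let $G=G^{(0)}+\sum_i\xi_iG^{(i)}$ with arbitrary fixed matrices and independent $\xi_i$. If $\xi_i$ has density at most $\Theta_0/\operatorname{sd}(\xi_i)$, one can take $\Theta=\sqrt2\,\Theta_0$ [15, Thm. 1.2].
- For dependent $\xi_i$, some finite $\Theta$ works whenever their joint density is bounded and has bounded support. This includes the setting of [1].

**Lemma 2.3 (norms of multi-affine maps).**

(a) Let $F$ be an affine map into a Euclidean space. Then either $F(G)=0$ a.s., or (2.1) holds with $\|F(G)\|$ in place of $|\ell(G)|$.

(b) Let $F$ be affine in each of $n$ independent arguments that satisfy Assumption 2.1. Then either $F=0$ a.s., or $f=\log\|F\|$ is integrable and
$$\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{n\kappa^2\theta^2}\qquad(|\theta|\le1/\kappa).$$

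Part (b) applies to linear controllers. It does not apply to a general policy, whose later inputs can depend arbitrarily on each noise variable.

### 2.2. Static gains are not enough

For a gain $K$, let $M_n(K):=(A_{n-1}+B_{n-1}K)\cdots(A_0+B_0K)$. Its top Lyapunov exponent is
$$J(K):=\lim_n\tfrac1n\mathbb E\log\|M_n(K)\|=\inf_n\tfrac1n\mathbb E\log\|M_n(K)\|.$$

**Proposition 2.4 (nonlinear feedback is necessary).** There is a system with $d=2$ and $m=1$ that satisfies Assumption 2.1 and has $\lambda^*<0<\inf_KJ(K)$.

*Proof.* Draw $\xi$ uniformly from $\{(0,0),(1,0),(0,1)\}$ and $\zeta$ uniformly from $\{(1,0),(0,1),(1,1)\}$. Add to each a uniform perturbation in $[-h,h]^2$. All four draws are independent, and $h$ is small. Consider
$$X_{t+1}=h^{-3/5}\zeta_t(\xi_t^\top X_t+U_t).$$
The coefficient matrix is affine in each of $\xi$ and $\zeta$. By Lemmas 2.2 and 2.3(b), Assumption 2.1 holds for some $\kappa$. Since $X_t$ is a multiple of $\zeta_{t-1}$,
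$$J(K)=-\tfrac35\log h+\mathbb E\log|(\xi^\top+K)\zeta|.$$

For $\upsilon$ uniform on $[-1,1]^2$ and any $y$, we have $\mathbb E\log|y+w^\top\upsilon|\ge\log\|w\|-C$. If $\|K\|>h^{-1/2}$, apply this to the perturbation of $\zeta$. The last expectation in the display is then at least $\frac12\log h-C$.

If $\|K\|\le h^{-1/2}$, the perturbations change $(\xi^\top+K)\zeta$ by $O(\sqrt h)$. The nine unperturbed values form the triples
$$(K_1,K_1,K_1+1),\qquad(K_2,K_2,K_2+1),\qquad(K_1+K_2+1,\,K_1+K_2+1,\,K_1+K_2).$$
At most five of them have modulus below $1/4$, because $K_1$, $K_2$ and $K_1+K_2+1$ cannot all have modulus below $1/4$. By the perturbation of $\xi$, each of the nine cases contributes at least $\log h-C$. Thus, for every $K$,
$$J(K)\ge(\tfrac35-\tfrac59)\log(1/h)-C.$$

Now take $U_t=-X_{t,1}$ when the line through $X_t$ is close to the line through $(1,1)$, and $U_t=0$ otherwise. Six of the nine unperturbed values then vanish. Hence $\lambda^*\le(\frac35-\frac23)\log(1/h)+C$. Take $h$ small. ∎

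## 3. Risk-sensitive regularization and the uniform bias bound

### 3.1. The regularized objective

Fix $0<\theta\le1/\kappa$. A *$\theta$-seminorm* is a function $N:\mathbb R^s\to[0,\infty)$ with
$$N(cx)=|c|^\theta N(x),\qquad N(x+y)\le N(x)+N(y).$$
It is continuous. Its zero set $\ker N$ is a subspace, and $N$ is invariant under translation by $\ker N$. We call $N$ a *$\theta$-norm* if $\ker N=\{0\}$.

**Lemma 3.1 (comparison with Euclidean seminorms).** Let $N$ be a $\theta$-seminorm on $\mathbb R^s$.

(a) There is a basis $v_1,\dots,v_k$ modulo $\ker N$, with $N(v_i)=1$, such that
$$\max_i|c_i|^\theta\le N\Big(\sum_ic_iv_i\Big)\le\sum_i|c_i|^\theta. \tag{3.1}$$
Moreover, there is a matrix $L$ with $\|Lx\|^\theta\le N(x)\le s\|Lx\|^\theta$.

(b) Let $s=d$ and $z\in\mathbb R^{d+m}$. Then $Z=N(Gz)$ is a.s. zero or a.s. positive. In the second case,
$$\mathbb EZ\cdot\mathbb EZ^{-1}\le2d,\qquad \mathbb EZ^p\le2d^p(\mathbb EZ)^p\quad\text{for }1\le p\le\frac1{\kappa\theta}. \tag{3.2}$$

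*Proof.* (a) Following Auerbach, maximize $|\det(v_1,\dots,v_k)|$ over the compact set $\{N\le1\}$ in the quotient by $\ker N$. Cramer's rule gives the lower bound in (3.1), and subadditivity gives the upper bound. Take $Lx=c/\sqrt k$, where $c$ is the coordinate vector of $x$. If $k=0$, take $L=0$.

(b) Put $Z_0=\|LGz\|^\theta$, so that $Z_0\le Z\le dZ_0$. Unless $Z_0=0$ a.s., Lemma 2.3(a) and Jensen's inequality give $\mathbb EZ_0^p\,\mathbb EZ_0^{-p}\le2$. Also $\mathbb EZ_0^{-p}\ge(\mathbb EZ_0)^{-p}$. Both bounds follow. ∎

We call a basis as in (3.1) an *Auerbach basis*. For a $\theta$-seminorm $N$ on $\mathbb R^d$, define
$$Q_N(x,u):=\mathbb EN(Ax+Bu),\qquad\mathcal TN(x):=\inf_uQ_N(x,u).$$
The operator $\mathcal T$ is monotone and positively homogeneous.

**Lemma 3.2 (superposition).** The functions $Q_N$ and $\mathcal TN$ are $\theta$-seminorms, and the infimum is attained. For each $R\ge1$ there is a finite $C'$ such that $\|u\|\le C'\|x\|$ whenever $u\perp\ker Q_N(0,\cdot)$ and $Q_N(x,u)\le R\,\mathcal TN(x)$.

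*Proof.* The claim for $Q_N$ is immediate. For $\mathcal TN$, use the input $u+u'$ at the state $x+x'$. On the orthogonal complement of its kernel, $Q_N(0,u)$ is at least a positive multiple of $\|u\|^\theta$. The other claims now follow from $Q_N(0,u)\le Q_N(x,u)+Q_N(x,0)$ and $\mathcal TN(x)\le Q_N(x,0)$. ∎

For any matrix $L$, dynamic programming gives
$$V_n^\theta(x;L):=\min_{\text{policies}}\mathcal E_\theta\log\|LX_n\|=\theta^{-1}\log\mathcal T^n(\|L\cdot\|^\theta)(x).$$
This value is nondecreasing in $\theta$. The optimal risk-sensitive rate
$$\Lambda(\theta):=\lim_n\tfrac1n\max_{\|x\|=1}V_n^\theta(x;I)$$
exists by subadditivity. All $\theta$-norms are equivalent. Hence $\Lambda(\theta)\le\gamma$ whenever $\mathcal T^nN\le e^{n\theta\gamma}N$ for some $\theta$-norm $N$ and some $n\ge1$.

**Lemma 3.3 (extremal norm).** We have $\lambda^*\le\Lambda(\theta)$. For every $\gamma>\Lambda(\theta)$ there is a $\theta$-norm $N$ with $\mathcal TN\le e^{\theta\gamma}N$.

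*Proof.* Choose $\gamma'\in(\Lambda(\theta),\gamma)$ and $n$ with $V_n^\theta(x;I)\le n\gamma'+\log\|x\|$ for all $x$. Repeat the optimal $n$-step feedback periodically. By Lemma 3.2 it can be taken to have bounded gain, so
$$\mathbb E\|X_t\|^\theta\le C'e^{\theta\gamma't}\|x\|^\theta\qquad(t\ge0) \tag{3.3}$$
for some finite $C'$. By Markov's inequality and the Borel–Cantelli lemma, its growth rate is at most $\gamma'$ a.s. This proves the first claim.

Set $N^{(0)}=\|\cdot\|^\theta$ and $N^{(k+1)}=\|\cdot\|^\theta+e^{-\theta\gamma}\mathcal TN^{(k)}$. These $\theta$-norms increase with $k$. They are bounded by $\sum_te^{-\theta\gamma t}\mathbb E\|X_t\|^\theta$, which is finite by (3.3). Their limit $N$ is a $\theta$-norm, and Dini's theorem gives $N\le(1+o(1))N^{(k)}$. Now let $k\to\infty$ in $\mathcal TN^{(k)}\le e^{\theta\gamma}N$. ∎

### 3.2. The contraction lemma

Say that $\mathsf H(\alpha,\varepsilon)$ holds if, for every $L$, $n$, $x$ and every policy,
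$$\mathcal E_{-\alpha}\log\|LX_n\|\ \ge\ V_n^\alpha(x;L)-\varepsilon n-1/\alpha. \tag{3.4}$$
The left side gives extra weight to lucky outcomes, whereas $V_n^\alpha$ gives extra weight to unlucky ones. Thus $\varepsilon$ bounds the value of luck per step. We show that this bound improves by a fixed factor when $\alpha$ is reduced by a fixed factor. The scheme resembles oscillation decay in the regularity theory of Krylov and Safonov [16].

**Lemma 3.4 (contraction of the gap).** Let $0<\alpha\le1/\kappa$ and $\kappa^2\alpha\le\varepsilon\le\kappa r$. Then
$$\mathsf H(\alpha,\varepsilon)\ \Longrightarrow\ \mathsf H\Big(\frac\alpha{b^2},\Big(1-\frac1{1000d^2}\Big)\varepsilon\Big).$$

The proof follows the optimal value of an intermediate order $\theta$ along an arbitrary trajectory, with the drift $\varepsilon$ added. Superposition makes this value function nearly Euclidean. The hypothesis therefore applies to it, and the resulting process cannot fall far. Its exponential grows in mean without large jumps, so the process must keep reaching new highs. These gains produce the smaller $\varepsilon$.

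*Proof.* Put $\theta=\alpha/b$, $\beta=\theta/b$, $a=\theta\varepsilon$ and $p=1/(\kappa\theta)$. Then $p\ge b=32r$ and $p^{-2}\le a\le1$. Since $d\le2^{p/2}$ and $16p^2\le2^{p/2}$, we have
$$16d\,2^{-p}\le a. \tag{3.5}$$

Fix $L,n,x$ and a policy, and let $N_k=\mathcal T^k(\|L\cdot\|^\theta)$. If $N_n(x)=0$, then $V_n^\beta(x;L)=-\infty$ and there is nothing to prove. Otherwise set
$$Y_t:=\log N_{n-t}(X_t)+at,\qquad0\le t\le n.$$
By the definition of $\mathcal T$,
$$\mathbb E[e^{Y_{t+1}}\mid\mathcal F_t]\ge(1+a)e^{Y_t}. \tag{3.6}$$
Lemma 3.1(b) and induction show that every $Y_t$ is a.s. finite.

*Step 1: The process cannot fall far.* Fix $s\le t$. Choose $L'$ with $\|L'\cdot\|^\theta\le N_{n-t}\le d\|L'\cdot\|^\theta$. Then
$$V_{t-s}^\alpha(\cdot\,;L')\ge V_{t-s}^\theta(\cdot\,;L')\ge\theta^{-1}\log(N_{n-s}/d).$$
Apply $\mathsf H(\alpha,\varepsilon)$ conditionally on $\mathcal F_s$, with matrix $L'$ and horizon $t-s$. Since $N_{n-t}^{-b}\le\|L'\cdot\|^{-\alpha}$ and $\alpha\varepsilon=ba$, we obtain
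$$\mathbb E[e^{-b(Y_t-Y_s)}\mid\mathcal F_s]\le e\,d^{\,b}\le e^{br}. \tag{3.7}$$
Markov's inequality gives
$$\mathbb P\big(Y_t-Y_s<-\log(ed)\mid\mathcal F_s\big)\le e^{1-b}. \tag{3.8}$$
Both bounds remain valid on $\{s\le t\}$ when $s$ is a stopping time and $t$ is deterministic.

*Step 2: Truncation preserves growth in mean.* Let $\tau$ be a stopping time and put $W_t=e^{Y_t-Y_\tau}$. We claim that, on $\{\tau\le t,\ W_t<e\}$,
$$\mathbb E[\min(W_{t+1},12d)\mid\mathcal F_t]\ge(1+a/2)W_t. \tag{3.9}$$
Work conditionally on $\mathcal F_t$. Put $\mu=(1+a)W_t<6$ and $W'=\mu W_{t+1}/\mathbb EW_{t+1}$. By (3.6), $W'\le W_{t+1}$. The variable $W'$ has mean $\mu$ and is a constant multiple of $N_{n-t-1}(G_tz)$, where $z=(X_t,U_t)$. So (3.2) and (3.5) give
$$\mathbb E[W';\,W'>12d]\le\frac{2d^p\mu^p}{(12d)^{p-1}}\le4d\,2^{-p}\mu\le\frac a2W_t.$$
Subtracting this from $\mu$ proves (3.9).

*Step 3: The time needed to climb one unit.* Let $w=\lceil150\,bd^2/a\rceil$, and consider a block $[t_0,t_1]\subset[0,n]$ of length $w$. In this step and the next, all probabilities and expectations are conditional on $\mathcal F_{t_0}$.

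Let $\tau$ be a stopping time with values in the block. Let $\tau'$ be the first later time at which $Y_t\ge Y_\tau+1$, capped at $t_1$. For $\tau\le t<\tau'$ we have $W_t<e$. Sum the increments in (3.9) over these times. Then apply (3.8) to each $t$ separately. This gives
$$12d\ \ge\ \frac a2\,\mathbb E\sum_{\tau\le t<\tau'}W_t\ \ge\ \frac a{2ed}\big(\mathbb E[\tau'-\tau]-we^{1-b}\big).$$
Hence
$$\mathbb E[\tau'-\tau]\le66d^2/a+we^{1-b}. \tag{3.10}$$

*Step 4: The gain over one block.* Starting at $t_0$, perform $b/2$ consecutive climbs, and let $\tau^*\le t_1$ be the resulting stopping time. By (3.10) and Markov's inequality,
$$\mathbb P(\tau^*=t_1)\le\frac b2\Big(\frac{66d^2}{aw}+e^{1-b}\Big)\le\frac14.$$
On $\{\tau^*<t_1\}$ we have $Y_{\tau^*}\ge Y_{t_0}+b/2$. Put $\Delta=Y_{t_1}-Y_{t_0}$. By (3.8) applied from $\tau^*$, the event $E=\{\Delta\ge b/2-r\}$ has probability at least $1/2$.

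On $E^c$ use (3.7), Hölder's inequality with exponent $b^2$, and the bound $y^{1-1/b^2}\le y+b^{-2}$. Altogether,
$$\mathbb Ee^{-\Delta/b}\le e^{r/b}\big(e^{-1/2}\mathbb P(E)+\mathbb P(E^c)+b^{-2}\big)\le e^{1/32}\Big(\frac{1+e^{-1/2}}2+2^{-10}\Big)\le e^{-1/6}.$$

*Step 5: Concatenation.* Split $[0,n]$ into $\lfloor n/w\rfloor$ blocks and a remainder. By (3.7) and Jensen's inequality, the remainder contributes a factor at most $e^{1/32}$. Since $w\le151bd^2/a$ and $a/b=\beta\varepsilon$,
$$\mathbb Ee^{-(Y_n-Y_0)/b}\le\exp\Big(1-\frac n{6w}\Big)\le\exp\Big(1-\frac{\beta\varepsilon n}{1000d^2}\Big).$$
Finally,
$$(Y_n-Y_0)/b=\beta\big(\log\|LX_n\|-V_n^\theta(x;L)+\varepsilon n\big).$$
Take logarithms and use $V_n^\theta\ge V_n^\beta$. ∎

### 3.3. Implications: the strong converse and the uniform bias bound

For $0<\theta\le1/\kappa$, put
$$\varepsilon(\theta):=2\kappa r\,(\kappa\theta)^\nu.$$

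**Theorem 3.5 (finite-horizon strong converse).** Under Assumption 2.1, for every $0<\theta\le1/\kappa$, every matrix $L$, every horizon $n$ and every initial state,
$$\min_{\text{policies}}\mathcal E_\theta\log\|LX_n\|\ \le\ \inf_{\text{policies}}\mathcal E_{-\theta}\log\|LX_n\|+\varepsilon(\theta)\,n+\frac1\theta.$$

*Proof.* Let $\alpha_0=1/\kappa$ and $N_k=\mathcal T^k(\|L\cdot\|^{\alpha_0})$. By (3.2), every input $u$ satisfies
$$\mathbb E\big[N_k(Ax+Bu)^{-1}\big]\le2d/N_{k+1}(x).$$
Iterating, every policy has $\mathbb E\|LX_n\|^{-\alpha_0}\le(2d)^n/N_n(x)$. Since $\log(2d)\le r$, this gives $\mathsf H(\alpha_0,\kappa r)$.

Let $c=1/(1000d^2)$, $\alpha_j=\alpha_0b^{-2j}$ and $\varepsilon_j=\kappa r(1-c)^j$. These satisfy the side conditions of Lemma 3.4, so $\mathsf H(\alpha_j,\varepsilon_j)$ holds for all $j$. If $\alpha_{j+1}<\theta\le\alpha_j$, monotonicity in the order gives $\mathsf H(\theta,\varepsilon_j)$. Moreover,
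$$\varepsilon_j\le\kappa re^{-cj}=\kappa r(\kappa\alpha_j)^\nu\le e^c\kappa r(\kappa\theta)^\nu\le\varepsilon(\theta).\qquad∎$$

To interpret the theorem, suppose that some policy attains $\log\|X_n\|\le y$ with probability at least $e^{-s}$. Then another policy attains
$$\log\|X_n\|\le y+\varepsilon(\theta)n+(2s+1)/\theta$$
with probability at least $1-e^{-s}$.

Let $\lambda_{\rm lin}$ be defined like $\lambda^*$, but over the policies $U_t=\sum_{s\le t}K_{t,s}X_s$ with deterministic matrices $K_{t,s}$. These include time-varying dynamic compensators of every order.

**Corollary 3.6 (uniform bias bound).** For $0<\theta\le1/\kappa$,
$$\lambda^*\le\Lambda(\theta)\le\lambda^*+\varepsilon(\theta),\qquad\Lambda(\theta)\le\lambda_{\rm lin}+2\kappa^2\theta.$$

*Proof.* The first inequality is in Lemma 3.3. Let $\gamma>\lambda^*$. From each coordinate vector $e_i$, some policy has $\mathbb P(\|X_n\|\le e^{\gamma n})\ge1/2$ for all large $n$. For this policy,
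$$\mathcal E_{-\theta}\log\|X_n\|\le\gamma n+\theta^{-1}\log2.$$
Theorem 3.5 gives $V_n^\theta(e_i;I)\le(\gamma+\varepsilon(\theta))n+2/\theta$. By Lemma 3.2, this bound extends to all unit vectors after adding $\theta^{-1}\log d$. Divide by $n$ and let $n\to\infty$.

Under a linear policy, $X_n$ is affine in each $G_t$. Lemma 2.3(b) then gives
$$\mathcal E_\theta\log\|X_n\|\le\mathcal E_{-\theta}\log\|X_n\|+2\kappa^2\theta n.$$
Use this in place of Theorem 3.5 to obtain the last inequality. ∎

## 4. Finite-sample analysis

We now learn a feedback whose growth rate is close to $\Lambda(\theta)$. Throughout this section, $0<\theta\le1/(2\kappa)$ and $\lambda^*>-\infty$.

### 4.1. A uniform multiplicative estimator

Split a sample into an odd number $\mathsf g$ of groups of size $M$. Let $\hat{\mathbb E}$ denote the median of the group averages, as in [17]. This functional is monotone and positively homogeneous.

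**Lemma 4.1 (uniform relative error).** For each $G$, let $f(G,\cdot)$ be a $\theta$-seminorm on $\mathbb R^s$, measurable in $G$. Suppose that $\bar f(z)=\mathbb Ef(G,z)$ is finite and $\mathbb Ef(G,z)^2\le2d^2\bar f(z)^2$. Let $0<\rho\le1$ and
$$M\ge Cd^2s^3\theta^{-1}\rho^{-2}\log(2s/\rho).$$
Then, with probability at least $1-e^{-\mathsf g/8}$,
$$|\hat{\mathbb E}f(G,z)-\bar f(z)|\le\rho\bar f(z)\quad\text{for all }z.$$

*Proof.* Almost surely $f(G,\cdot)$ vanishes on $\ker\bar f$. Take an Auerbach basis $(z_i)$ for $\bar f$. By homogeneity and (3.1), it suffices to obtain absolute error $\rho$ on the cube $\{\sum c_iz_i:|c_i|\le1\}$.

On this cube $f\le F:=\sum_if(G,z_i)$, where $\mathbb EF\le s$ and $\mathbb EF^2\le2d^2s^2$. Changing each coordinate by at most $h$ changes $f$ by at most $h^\theta F$. Choose $h^\theta=\rho/(16s)$ and a grid $\mathcal Z$ of mesh $h$, with $|\mathcal Z|\le(3/h)^s$.

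By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected uniform error of one group average is at most
$$2\sqrt{2\,\mathbb EF^2\log(2|\mathcal Z|)/M}+2sh^\theta\le\rho/4.$$
Each group is therefore uniformly accurate with probability at least $3/4$. By Hoeffding's inequality, a majority of the groups are accurate with probability at least $1-e^{-\mathsf g/8}$. ∎

By (3.2), the lemma applies to $f(G,z)=N(Gz)$ for any fixed $\theta$-seminorm $N$. By (2.1), it also applies to $f(G,\ell)=|\ell(G)|^\theta$, indexed by linear functionals $\ell$.

### 4.2. A finite list of norms

A good controller can have an arbitrarily large transient in the Euclidean norm. The learner must therefore find suitable coordinates, although their condition number has no a priori bound. Put
$$D=d(d+m),\qquad n=\lceil r/(\theta\eta)\rceil,\qquad h=\theta\eta/(4dD).$$

**Lemma 4.2 (candidate coordinates).** From $\tilde O(d^2D^3\theta^{-1}\log(2/\delta))$ samples one can construct a set $\mathcal S\subset GL_d(\mathbb R)$ such that, with probability at least $1-\delta/2$:

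(a) $\log|\mathcal S|\le CD^2\theta^{-1}\log(2D/h)$;

(b) for some $S\in\mathcal S$, the $\theta$-norm $N_0=\|S\cdot\|_\infty^\theta$ satisfies $\mathcal T^nN_0\le e^{n\theta(\Lambda(\theta)+4\eta)}N_0$.

*Proof.* *Step 1: Construction.* A *frame* is a tuple $\phi=(c,S,P_1,P_2)$ with $c>0$, $S\in GL_d(\mathbb R)$, $P_1\in\mathbb R^{m\times d}$ and $P_2\in\mathbb R^{m\times m}$. Define
$$G^\phi:=cS\,[\,AS^{-1}+BP_1\;\;BP_2\,].$$
Thus $G^\phi(y,v)=cS(Ax+Bu)$ when $x=S^{-1}y$ and $u=P_1y+P_2v$. The $D$ entries of $G^\phi$ are linear functionals of $G$. Put
$$\operatorname{size}(\phi)=\max_{i,j}\mathbb E|G^\phi_{ij}|^\theta,\qquad\operatorname{dist}(\phi,\psi)=\max_{i,j}\mathbb E|G^\phi_{ij}-G^\psi_{ij}|^\theta.$$
By Lemma 4.1, with probability at least $1-\delta/2$, all these quantities are estimated with relative error at most $1/2$. Work on this event.

Start with all frames of estimated size at most $3/2$. Their true size is at most $3$. Taking $v=0$ shows that each of them satisfies
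$$\Lambda(\theta)\le-\log c+\theta^{-1}\log(3d^2).$$
Since $\Lambda(\theta)\ge\lambda^*>-\infty$, their values of $c$ are bounded above.

Repeatedly select a remaining frame whose $\log c$ is within $\eta$ of the supremum over the remaining frames. After each selection, delete all frames within estimated distance $h$ of the selected one. Let $\mathcal S$ consist of the matrices $S$ of the selected frames.

*Step 2: Counting.* Selected frames are at true distance more than $2h/3$ from one another. In an Auerbach basis for $\ell\mapsto\mathbb E|\ell(G)|^\theta$, the matrix $G^\phi$ has at most $D^2$ coordinates, each of modulus at most $3^{1/\theta}$. Two frames whose coordinates differ by at most $(h/(2D))^{1/\theta}$ are at distance at most $h/2$. So the procedure stops after at most $\big(3(6D/h)^{1/\theta}\big)^{D^2}$ selections. This proves (a).

*Step 3: A good frame.* Let $\gamma=\Lambda(\theta)+\eta$, and take $N$ from Lemma 3.3. Put $Q=e^{-\theta\gamma}Q_N$, so that $\min_uQ(x,u)\le N(x)$. Define $\phi$ as follows:

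- $c=e^{-\gamma}$;
- $S$ maps an Auerbach basis $(v_j)$ of $N$ to the standard basis;
- the $j$th column of $P_1$ minimizes $Q(v_j,\cdot)$;
- the columns of $P_2$ form an Auerbach basis of $Q(0,\cdot)$, padded with zeros.

Let $\tilde N=N\circ S^{-1}$. Every column $g$ of $G^\phi$ has $\mathbb E\tilde N(g)\le1$. By (3.1), $\operatorname{size}(\phi)\le1$, so $\phi$ is among the initial frames.

Given $y=Sx$, let $u$ minimize $Q(x,\cdot)$. Write $u-P_1y=P_2v$ modulo $\ker Q(0,\cdot)$, with the padded coordinates of $v$ equal to zero. Then
$$\|v\|_\infty^\theta\le Q(0,u-P_1y)\le Q(x,u)+Q(x,P_1y)\le(1+d)\tilde N(y).$$
Hence $z=(y,v)$ satisfies
$$\mathbb E\tilde N(G^\phi z)\le\tilde N(y),\qquad\|z\|_\infty^\theta\le2d\,\tilde N(y).$$

*Step 4: Transfer to a selected frame.* Let $\psi=(c',S',P_1',P_2')$ be the selected frame that deleted $\phi$. Then $\operatorname{dist}(\phi,\psi)\le2h$ and $\log c'\ge-\gamma-\eta$. With $z$ as above, subadditivity and (3.1) give
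$$\mathbb E\tilde N(G^\psi z)\le(1+4dDh)\tilde N(y)\le e^{\theta\eta}\tilde N(y).$$
Since $y$ is arbitrary, the $\theta$-norm $N'=\tilde N\circ S'$ satisfies $\mathcal TN'\le e^{\theta(\gamma+2\eta)}N'$. For $N_0=\|S'\cdot\|_\infty^\theta$ we have $N_0\le N'\le dN_0$. Since $d\le e^{n\theta\eta}$, (b) follows. ∎

### 4.3. Empirical value iteration

The second phase is a sample-based dynamic program.

**Algorithm 1 (learning a risk-sensitive feedback).** The inputs are $\theta,\eta,\delta$. Set $\rho=\theta\eta/(5n)$.

1. Build $\mathcal S$ from a first batch of samples, as in Lemma 4.2.
2. Draw an independent second batch. For each $S\in\mathcal S$, set $\hat N_0=\|S\cdot\|_\infty^\theta$. For $0\le k<n$, set
$$\hat Q_k(x,u)=\hat{\mathbb E}\hat N_k(Ax+Bu),\qquad\hat N_{k+1}(x)=\inf_u\hat Q_k(x,u).$$
3. Keep the $S$ that minimizes $\hat\lambda=(n\theta)^{-1}\log\sup_{x\ne0}\hat N_n(x)/\hat N_0(x)$.
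4. For each $k$ and $x$, choose $u$ with $\hat Q_k(x,u)\le e^\rho\hat N_{k+1}(x)$. Let $\pi_k(x)$ be the component of $u$ orthogonal to the zero set of $\hat Q_k(0,\cdot)$.
5. Return $\hat\lambda$ and the feedback that applies $\pi_{n-1},\dots,\pi_0$ cyclically.

The output is arbitrary if some step is undefined.

**Proposition 4.3 (accuracy of Algorithm 1).** With
$$\tilde O\big(d^4(d+m)^5\theta^{-6}\eta^{-4}\log(2/\delta)\big)$$
samples, the following holds with probability at least $1-\delta$. The estimate satisfies $|\hat\lambda-\Lambda(\theta)|\le5\eta$. From every initial state, the returned feedback has growth rate at most $\Lambda(\theta)+5\eta$ a.s.

*Proof.* Condition on a successful first batch. For each $S\in\mathcal S$, let $N_k=\mathcal T^k\hat N_0$ and $Q_k=Q_{N_k}$. These functions do not depend on the second batch.

Apply Lemma 4.1 with accuracy $\rho/2$ and $\mathsf g\ge8\log(2n|\mathcal S|/\delta)$. With probability at least $1-\delta/2$,
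$$e^{-\rho}Q_k(z)\le\hat{\mathbb E}N_k(Gz)\le e^\rho Q_k(z)\quad\text{for all }S,\ k<n,\ z.$$
Each group has size $\tilde O(d^2(d+m)^3\theta^{-5}\eta^{-4})$. Together with Lemma 4.2(a), this gives the stated sample count.

By induction and the monotonicity of $\hat{\mathbb E}$, the function $\hat N_k$ is within a factor $e^{k\rho}$ of $N_k$, and $\hat Q_k$ is within a factor $e^{(k+1)\rho}$ of $Q_k$. In particular, $\hat Q_k$ and $Q_k$ have the same zeros. So step 4 is possible even when $\hat N_{k+1}(x)=0$, and its projection does not change $Q_k$. It follows that
$$Q_k(x,\pi_k(x))\le e^{(2k+3)\rho}N_{k+1}(x). \tag{4.1}$$

For each $S$, the value $\hat\lambda$ is within $\rho/\theta$ of $(n\theta)^{-1}\log\sup N_n/N_0$. The latter is at least $\Lambda(\theta)$ for every $S$, and at most $\Lambda(\theta)+4\eta$ for some $S$. This proves the claim about $\hat\lambda$. It also shows that the selected $S$ satisfies
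$$N_n\le e^{2n\rho+n\theta(\Lambda(\theta)+4\eta)}N_0.$$
Chaining (4.1) over one period gives
$$\mathbb EN_0(X_n)\le e^{(n^2+4n)\rho+n\theta(\Lambda(\theta)+4\eta)}N_0(x)\le e^{n\theta(\Lambda(\theta)+5\eta)}N_0(x).$$
By (4.1) and Lemma 3.2, each $\pi_k$ has bounded gain. Hence (3.3) holds with $\gamma'=\Lambda(\theta)+5\eta$, and the almost-sure bound follows. ∎

## 5. Global sample complexity

### 5.1. All causal policies

**Theorem 5.1 (learning the optimal growth rate).** Let Assumption 2.1 hold and let $\lambda^*>-\infty$. A learner that knows only $d,m,\kappa,\eta,\delta$ can do the following, with probability at least $1-\delta$.

(a) From at most
$$m^6\,(2\kappa d/\eta)^{C/\nu}\log(2/\delta)$$
samples, where $1/\nu=\tilde O(d^2)$, it returns a periodic state feedback such that, from every initial state,
$$\limsup_{t\to\infty}\tfrac1t\log\|X_t\|\le\lambda^*+\eta\quad\text{a.s.}$$
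It also returns an estimate with $|\hat\lambda-\lambda^*|\le\eta$.

(b) From $\tilde O\big(\kappa^{12}d^4(d+m)^5\eta^{-10}\log(2/\delta)\big)$ samples, it returns a periodic state feedback with growth rate at most $\lambda_{\rm lin}+\eta$.

*Proof.* Run Algorithm 1 with accuracy $\eta/6$. For (a), take
$$\theta=\kappa^{-1}\big(\eta/(12\kappa r)\big)^{1/\nu}.$$
Corollary 3.6 gives $0\le\Lambda(\theta)-\lambda^*\le\eta/6$. For (b), take $\theta=\eta/(12\kappa^2)$, so that $\Lambda(\theta)\le\lambda_{\rm lin}+\eta/6$. In both cases $\theta\le1/(2\kappa)$, and Proposition 4.3 applies. ∎

*Remark (infinite capacity).* To allow $\lambda^*=-\infty$, fix any real target $\gamma_0$. In Lemma 4.2, admit only frames with $c\le e^{-\gamma_0}$, and use $\gamma=\max(\Lambda(\theta),\gamma_0)+\eta$. The same number of samples as in (a) then gives growth rate at most $\max(\lambda^*,\gamma_0)+\eta$.

### 5.2. Static gains

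Let $\mathcal K$ be any subset of a $q$-dimensional space of gains. This covers output feedback and sparsity constraints. Minimizing an empirical average of logarithms fails even for $d=1$, since a gain that annihilates one sample receives the value $-\infty$. This is another effect of the pole studied in [1]. A median avoids it.

Split the sample into an odd number $\mathsf g$ of blocks of length $n=\lceil36\kappa^2r/\eta^2\rceil$. Let $M^{(j)}(K)$ be the closed-loop product over block $j$, and set
$$\hat J(K):=\inf_{S\in GL_d(\mathbb R)}\ \operatorname*{median}_{j\le\mathsf g}\ \tfrac1n\log\|SM^{(j)}(K)S^{-1}\|.$$

**Theorem 5.2 (global learning of static gains).** Under Assumption 2.1, let
$$\mathsf g\ge C\big((q+d^2)\log(n+d)+\log(1/\delta)\big).$$
With probability at least $1-\delta$,
$$J(K)-\eta\le\hat J(K)\le J(K)+\eta\quad\text{for all }K\in\mathcal K.$$
On this event, any $\eta$-minimizer of $\hat J$ is a global $3\eta$-minimizer of $J$ on $\mathcal K$. The sample size is $n\mathsf g=\tilde O\big(\kappa^2(q+d^2+\log(1/\delta))\eta^{-2}\big)$.

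*Proof.* Put $\theta=\kappa^{-1}\sqrt{r/n}$ and $\omega=\kappa\sqrt{nr}$, so that $6\omega\le n\eta$. Write $f_{K,S}=\log\|SM_n(K)S^{-1}\|$.

*Step 1: Bias.* Regard the closed loop as a system on which the input has no effect. By Lemma 2.3(b), its risk-sensitive rate is at most $J(K)+\kappa^2\theta$. For any larger $\gamma$, Lemmas 3.3 and 3.1 provide an invertible $S$ with
$$\mathbb E\|SM_n(K)x\|^\theta\le d\,e^{n\theta\gamma}\|Sx\|^\theta\quad\text{for all }x.$$
Summing over columns gives $\mathbb Ee^{\theta f_{K,S}}\le d^2e^{n\theta\gamma}$; compare [12, Prop. 3.1]. Subadditivity and Jensen's inequality now give
$$nJ(K)\le\inf_S\mathbb Ef_{K,S}\le nJ(K)+3\omega.$$

*Step 2: Uniform control of the medians.* By Lemma 2.3(b) and Chernoff's bound, each of the events
$$\{f_{K,S}\le\mathbb Ef_{K,S}+3\omega\},\qquad\{f_{K,S}\ge\mathbb Ef_{K,S}-3\omega\}$$
has probability at least $1-e^{-2r}>3/4$. This also holds when $M_n(K)=0$ a.s.

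For a given block, membership in such an event is a sign condition on
$$\|SM_n(K)\operatorname{adj}S\|^2-y(\det S)^2.$$
This is a polynomial of degree at most $2n+2d$ in the $q+d^2+1$ parameters $(K,S,y)$. The events therefore form a class of VC dimension $O((q+d^2)\log(n+d))$ [18].

For a class of VC dimension $v$, a sample of size $C(v+\log(1/\delta))$ estimates all probabilities within $1/4$, with probability at least $1-\delta$ [19, Ch. 4]. On that event, every median lies within $3\omega$ of $\mathbb Ef_{K,S}$. Take the infimum over $S$ and use Step 1. ∎

### 5.3. A matching lower bound in the accuracy

**Proposition 5.3 (lower bound).** Let $d=m=1$, $A=1$ and $B\sim\mathcal N(\mu,1)$. A learner that returns an $\eta$-optimal gain with probability at least $3/4$ for every $\mu$ needs $\Omega(\eta^{-2})$ samples.

*Proof.* Let $Z$ be standard normal and put $j(s)=\mathbb E\log|1+sZ|$. This function is continuous on $[0,\infty)$, vanishes at $0$ and tends to infinity. Since $\log|1-y|\le-y+y^2$ for $y\ge0$,
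$$j(s)=\tfrac12\mathbb E\log|1-s^2Z^2|\le\tfrac12(-s^2+3s^4).$$
So $j$ attains its minimum at some $s_0>0$.

The variable $|y+KZ|$ is stochastically increasing in $|y|$. Hence $\mu K\ge0$ implies $J(K)\ge j(|K|)\ge j(s_0)$. On the other hand, the gain $K=-\operatorname{sgn}(\mu)s_0/(1+|\mu|s_0)$ has cost $j(s_0)-\log(1+|\mu|s_0)$.

Choose $|\mu|$ with $\log(1+|\mu|s_0)=2\eta$. An $\eta$-optimal gain then determines the sign of $\mu$. By Pinsker's inequality, the two laws of $T$ samples are at total variation distance at most $|\mu|\sqrt T$. Success requires this to be at least $1/2$, so $T\ge1/(4\mu^2)=\Omega(\eta^{-2})$. ∎

This does not conflict with the faster rate in [1], which concerns a single nondegenerate basin. A global learner must also choose between basins.

## 6. Conclusion

### 6.1. Summary

Anti-concentration alone makes the optimal almost-sure growth rate learnable in every dimension. The key fact is that the optimal risk-sensitive rate approaches the optimal log-growth rate at a speed that depends only on $d$ and $\kappa$. Superposition of trajectories takes the place of a mixing assumption.

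### 6.2. Limitations

*(L1) The exponent.* We do not know whether the exponent in Theorem 5.1(a) must grow with $d$. Only the static-gain bound is shown to be optimal in $\eta$.

*(L2) Computation.* The results bound samples. The procedures are not gradient methods, and we make no claim that they are computationally efficient.

*(L3) Observation model.* The learner needs samples of $G$. We do not treat systems whose transitions fail to reveal them, or systems with additive disturbances.

*(L4) Transients.* The sample bounds are uniform over systems, but the constant in (3.3) is not.

### 6.3. Future directions

The main remaining question is whether $\Lambda(\theta)-\lambda^*\le\operatorname{poly}(d)\,\kappa^2\theta$ holds, in analogy with the bound for linear controllers. By Proposition 4.3, this would make the sample complexity against all causal policies jointly polynomial in $d$, $m$, $\kappa$ and $1/\eta$.

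## Appendix A. Auxiliary derivations

### A.1. Proof of Lemma 2.2

Constant marginals are trivial. Otherwise normalize $Y=\ell(G)$ so that $\mathbb EY^2=1$. Then $\mathbb E|Y|^{1/2}\le1$.

The probability $\pi=\mathbb P(|Y|\le1/4)$ is at most $2\sigma$. This is clear if $\sigma\ge1/2$. If $\sigma<1/2$, then $|\mathbb EY|>3/4$, and Chebyshev's inequality gives $\pi\le4\sigma^2\le2\sigma$.

A measure of mass $\pi$ with density at most $\Theta/\sigma$ gives $|y|^{-1/2}$ its largest integral when it fills an interval centered at zero. Hence
$$\mathbb E|Y|^{-1/2}\le2+\sqrt{8\pi\Theta/\sigma}\le R:=2+4\sqrt\Theta.$$
By Jensen's inequality, the product in (2.1) is at most $R^{2/\kappa}=2$. ∎

### A.2. Proof of Lemma 2.3

(a) If $F(G)$ is not a.s. zero, then by (2.1) one of its coordinates is a.s. nonzero. Let $G'$ be an independent copy of $G$, and let $g$ be an independent standard Gaussian vector. By rotation invariance,
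$$\log\frac{\|F(G)\|}{\|F(G')\|}=\mathbb E_g\log\frac{|\langle g,F(G)\rangle|}{|\langle g,F(G')\rangle|}.$$
Divide by $\kappa$, exponentiate and apply Jensen's inequality. Then integrate over $G$ and $G'$, using (2.1) for almost every $g$.

(b) First let $n=1$ with $F$ not a.s. zero, and put $Z=(f-\mathbb Ef)/\kappa$. The numbers $\mathbb Ee^Z$ and $\mathbb Ee^{-Z}$ are at least $1$, and their product is at most $2$ by (a). So their sum is at most $3$. For $|s|\le1$,
$$e^{sZ}\le1+sZ+s^2(e^Z+e^{-Z}-2).$$
Therefore $\mathbb Ee^{sZ}\le1+s^2\le e^{s^2}$, as required.

For general $n$, part (a) shows that the indicator of $\{F=0\}$ is a.s. constant in each argument when the others are fixed. By the Efron–Stein inequality it is a.s. constant. Suppose that $F\ne0$ a.s., and let $\mathbb E_i$ denote integration over the $i$th argument. By the case $n=1$, the variable $D_i=f-\mathbb E_if$ satisfies $\mathbb E_ie^{\theta D_i}\le e^{\kappa^2\theta^2}$ for $|\theta|\le1/\kappa$. In particular, $D_i$ is integrable.

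The positive part of $f$ is integrable, so $f_i=\mathbb E_{i+1}\cdots\mathbb E_nf$ is well defined, and
$$f_i=f_{i-1}+\mathbb E_{i+1}\cdots\mathbb E_nD_i.$$
Since $f_n=f$ is a.s. finite, $f_0=\mathbb Ef$ is finite. By Jensen's inequality, $\mathbb E_ie^{\theta(f_i-f_{i-1})}\le e^{\kappa^2\theta^2}$. Integrating successively over the arguments $n,n-1,\dots,1$ proves the claim. ∎
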